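# The optimal use of prior knowledge in the randomized singular value decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized singular value decomposition (SVD) can exploit prior knowledge of an operator through the covariance of its random inputs, but this covariance is chosen before the operator is seen. Here, we show that it can be learned instead, and we determine the cost. Given $N$ orthonormal functions, a single algorithm matches the block Krylov guarantee of the best covariance with these eigenfunctions, up to a constant factor and $O(\log\log N)$ extra products at fixed accuracy. As a consequence, a near-best rank $k$ approximation in the spectral norm takes $\Theta(k\log s+\log\log N)$ matrix-vector products, instead of order $k\log N$, when the dominant singular subspace is localized on $s\gtrsim k^2$ unknown coordinates. For a general dictionary of $N$ functions, the worst-case answer is $\Theta(k\log s+k\log\log N)$. The lower bounds hold for all adaptive randomized algorithms in exact arithmetic. Finally, we prove that a fixed covariance can be exponentially worse than a learned one, and that for $k=1$ no larger separation is possible.

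## 1 Introduction

Low-rank approximations are often computed from products with an operator $A$ and its adjoint. When each product requires a simulation or an experiment, the number of products is the main cost. In the Frobenius norm, the randomized SVD comes within a constant factor of the best rank $k$ error after $O(k)$ products, in any dimension (Halko et al., 2011). In the spectral norm, block Krylov iteration uses $O(k\log N)$ products in dimension $N$ (Kuczyński & Woźniakowski, 1992; Musco & Musco, 2015). This logarithm cannot be removed for general matrices (Simchowitz et al., 2018; Bakshi & Narayanan, 2023), so some prior knowledge is indispensable in infinite dimensions.

Boullé & Townsend (2022) proposed to supply this knowledge by drawing the inputs from a Gaussian process (GP) with covariance $K=\sum_j\lambda_j\psi_j\psi_j^*$. They take weighted Jacobi polynomials for the $\psi_j$ and recommend slowly decaying eigenvalues $\lambda_j$, such as the universal sequence of Rissanen (1983). Their work leads to two questions.

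**Question 1.** The best eigenvalues depend on the unknown operator. Can one do as well as the best choice without knowing it, and at what cost?

**Question 2.** Is a covariance the right way to express prior knowledge, or can the same knowledge be worth much more to another algorithm?

Later analyses of the randomized SVD for operators fix the input distribution in advance (Persson et al., 2025; Kressner et al., 2025; Lynch-Davies & Webb, 2026). Dimension-free bounds for the Lanczos method assume a good starting vector (Saad, 1980; Hajlasz et al., 2026). In sparse principal component analysis, such a vector is often found by inspecting the diagonal (Johnstone & Lu, 2009). However, the usual guarantee for estimating all the diagonal entries by random probing (Bekas et al., 2007) again calls for order $\log N$ products. Doubly logarithmic bounds are known for adaptive sparse recovery (Indyk et al., 2011; Price & Woodruff, 2013). A measurement returns one number in that problem, whereas a product returns $N$ numbers, and our lower bound needs a different construction.

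**Contributions.**

1. We give an algorithm that learns a covariance from a dictionary of $N$ functions. Its cost depends on $N$ only through $\log\log N$. For an orthonormal dictionary, this term is not multiplied by the target rank. No spectral gap is assumed (Theorem 2).
2. We prove that order $\log\log N$ products are necessary, even when the leading eigenvector is almost a coordinate vector (Theorem 3). This is the main technical result. It leads to matching bounds in the rank, the localization, and the dictionary size (Theorem 4).
3. We answer both questions. At fixed accuracy, not knowing the eigenvalues costs $\Theta(\log\log N)$ extra products. A fixed covariance can lose an exponential, and for $k=1$ it loses no more (Section 5).

## 2 Background: The randomized SVD with a fixed covariance

Let $A$ be a compact operator between real Hilbert spaces, such as a matrix or a Hilbert–Schmidt operator. We denote its singular values by $\sigma_1\ge\sigma_2\ge\cdots$ and its right singular vectors by $v_1,v_2,\ldots$, and we set
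$$M=A^*A,\qquad \mathcal V_\tau=\operatorname{span}\{v_i:\sigma_i>\tau\}.$$
The norm $\|\cdot\|$ of an operator is its spectral norm. A *product* is one exact application of $A$ or $A^*$. The letters $c$ and $C$ stand for positive absolute constants.

We say that a trace-class covariance $K\neq0$ has *quality* $\gamma\in(0,1]$ on a subspace $\mathcal V$ if
$$\langle v,Kv\rangle\ge\gamma\operatorname{Tr}(K)\quad\text{for all unit vectors }v\in\mathcal V.$$
This is a spectral-norm counterpart of the quality factor of Boullé & Townsend (2022).

The block Krylov form of their algorithm draws $k+2$ independent columns $\Omega$ from $\mathcal{GP}(0,K)$ and builds the space $\mathcal K=\operatorname{range}[\Omega,M\Omega,\ldots,M^q\Omega]$. It returns the $k$ leading orthonormal Ritz vectors $Z$ of $M$ in $\mathcal K$, or all of them if $\dim\mathcal K<k$. This takes $O(kq)$ products.

**Theorem 1.** *Let $\varepsilon,\eta\in(0,1]$, and let $\tau>0$ satisfy $\tau\ge\sigma_{k+1}$. If $K$ has quality $\gamma$ on $\mathcal V_\tau$ and $q\ge C\varepsilon^{-1/2}\log(2k/(\gamma\varepsilon\eta))$, then*
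$$\|A-AZZ^*\|\le(1+\varepsilon)\tau,$$
*with failure probability at most $\eta$.*

This is a variant of standard estimates (Saad, 1980; Musco & Musco, 2015), and we prove it in Appendix A for completeness. The identity covariance on $\mathbb R^N$ has $\gamma=1/N$, which gives the usual $k\log N$ bound.

## 3 Randomized SVD with a learned covariance

We express prior knowledge as a *dictionary* $\Psi=[\psi_1\cdots\psi_N]$ of $N\ge3$ unit vectors. For $s\ge1$, a subspace $\mathcal V$ is *$s$-localized* in $\Psi$ if
$$\max_{1\le j\le N}\langle\psi_j,v\rangle^2\ge1/s\quad\text{for all unit vectors }v\in\mathcal V.$$
In the standard basis of $\mathbb R^N$, every subspace is $N$-localized. If some $m$ coordinates carry a fraction $\alpha$ of the energy of every vector in $\mathcal V$, then $\mathcal V$ is $(m/\alpha)$-localized. These coordinates need not be known, and the remaining energy may lie anywhere.

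**Theorem 2.** *Let $\varepsilon,\eta\in(0,1]$ and $\tau\ge\sigma_{k+1}$, and suppose that $\mathcal V_\tau$ is $s$-localized in $\Psi$. Then Algorithm 1 returns $Z$, with at most $k$ orthonormal columns, such that*
$$\|A-AZZ^*\|\le(1+2\varepsilon)\tau,$$
*with failure probability at most $\eta$. Writing $L=\log(2ks/(\varepsilon\eta))$, the number of products is*

*(i) $O\big(\varepsilon^{-1/2}(kL+\log\log N)\big)$ if $\Psi$ is orthonormal,*

*(ii) $O\big(\varepsilon^{-1/2}(kL+k\log\log N)\big)$ for any $\Psi$.*

The algorithm is not told $\tau$, and the main case is $\tau=\sigma_{k+1}$. For matrices, part (i) with $s=N$ recovers the block Krylov bound. At fixed accuracy and failure probability, it is asymptotically better whenever $ks=N^{o(1)}$.

Part (ii) accommodates nonlinear prior knowledge. For example, suppose that the leading singular function has constant correlation with some function that can be described by $n$ bits in a given code. Then $N\le2^{n+1}$, and $O(\log n)$ products give a near-best rank one approximation.

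### 3.1 Learning the covariance

The algorithm uses a block size $b$, a depth $d$, and a number of passes $h$. With $\ell=b(d+1)$ and $C$ sufficiently large, they are as follows.

| Dictionary | $b$ | $d$ | $h$ |
|---|---|---|---|
| Orthonormal | $1$ | $\lceil C\varepsilon^{-1/2}(kL+\log\log N)\rceil$ | $\lceil4000\,k^3s^4\ell^2/\eta^3\rceil$ |
| General | $k+2$ | $\lceil C\varepsilon^{-1/2}(L+\log\log N)\rceil$ | $1$ |

> **Algorithm 1** Randomized SVD with a learned covariance
>
> **Input:** Products with $A$ and $A^*$, dictionary $\Psi$, parameters $k,s,\varepsilon,\eta$
>
> **Output:** Orthonormal columns $Z$
>
> 1. Draw $G$ with $b$ independent standard Gaussian columns in $\operatorname{range}(\Psi)$.
> 2. Form the $N\times\ell$ matrix $F=\Psi^*[G,MG,\ldots,M^dG]$.
> 3. Repeat $h$ times: among the rows of $F$ not yet selected, select at most $\ell$ such that each remaining row is a combination of them with coefficients in $[-2,2]$.
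> 4. Set $K=\sum_{j\in S}\psi_j\psi_j^*$, where $S$ contains all the selected indices.
> 5. Run the method of Theorem 1 with this $K$, with $\gamma=1/(16sh\ell^3)$, and with failure probability $\eta/2$.

Step 3 is an interpolative decomposition. It can be computed in polynomial time (Gu & Eisenstat, 1996) and uses no products.

The source of the saving is easiest to see when $k=1$. A polynomial filter turns a Gaussian vector $g$ into $\langle v_1,g\rangle v_1+Bg$, where $\|B\|$ decays exponentially with the degree. A Krylov method waits until $Bg$ is small in the Euclidean norm, which in general requires $\|B\|\lesssim N^{-1/2}$. The numbers $\langle\psi_j,Bg\rangle$ are all small much earlier, as soon as $\|B\|\ll(\log N)^{-1/2}$. At that point, we can identify the useful functions and restart from them.

For $k>1$, part (i) also needs a filter that amplifies all the dominant singular vectors equally (Lemma 6). This filter depends on the unknown spectrum, but step 3 treats every filter of degree at most $d$ at once. A single Krylov sequence was used in a different way for rank $k$ approximation by Meyer et al. (2024).

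## 4 Lower bounds

In this section, an algorithm may be randomized and adaptive, and it may perform arbitrary measurable computations on the exact products.

### 4.1 Finding a single coordinate

For a set $\mathcal U$ of unit vectors and $0<\delta\le1/10$, define
$$\mathcal C_\delta(\mathcal U)=\{uu^*+E:\ u\in\mathcal U,\ E\text{ compact and self-adjoint},\ \|E\|\le\delta\}.$$
Let $t_\delta(\mathcal U)$ be the least number of products with which an algorithm can return a rank one operator $B$ such that $\|A-B\|\le1/2$, with probability at least $2/3$ for each $A\in\mathcal C_\delta(\mathcal U)$. We write $\mathcal E_N=\{e_1,\ldots,e_N\}$ for the standard basis of $\mathbb R^N$.

**Theorem 3.** *For $0<\delta\le1/10$, there is a constant $C_\delta$ such that, for all $N\geq 3$,*
$$\frac{\log\log N}{2\log(10/\delta)}-C_\delta\ \le\ t_\delta(\mathcal E_N)\ \le\ \frac{\log\log N}{2\log(1/\delta-1)}+C.$$
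*The lower bound remains valid if $B$ may have rank up to $\sqrt N$.*

The ratio of the two leading constants tends to one as $\delta\to0$.

The hard matrix is the averaging operator of a random regular graph in which one vertex $j$ carries only loops, plus a small Gaussian perturbation. The vertex $j$ receives back exactly what it sends. So does any vertex whose neighbours happen to send the same values as it does. The perturbation limits the precision with which these values can be compared, and after $t$ products a fraction $\exp(-e^{O(t)})$ of the vertices can still imitate $j$. Appendix B turns this picture into an exact formula for a likelihood ratio.

### 4.2 Optimality of the algorithm

Let $t(k,s,\Psi)$ be the least number of products needed to return $B$ of rank at most $k$ with $\|A-B\|\le2\sigma_{k+1}$. We require success with probability at least $2/3$ for every $A$ such that $\mathcal V_{\sigma_{k+1}}$ is $s$-localized in $\Psi$.

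**Theorem 4.** *If $Ck^2\le s\le N$, then*
$$t(k,s,\Psi)=\Theta(k\log s+\log\log N)$$
*for every orthonormal dictionary $\Psi$ of size $N$. Over all dictionaries of size $N$,*
$$\max_\Psi t(k,s,\Psi)=\Theta(k\log s+k\log\log N).$$
*The implied constants are absolute.*

Both parts of Theorem 2 are therefore optimal at fixed accuracy, including the different ways in which they depend on $k$.

## 5 Covariance kernels

### 5.1 Choice of the eigenvalues in Mercer's representation

Any covariance $K=\sum_{j\le N}\lambda_j\psi_j\psi_j^*$ with $\lambda_j\ge0$ satisfies $\langle v,Kv\rangle\le\operatorname{Tr}(K)\max_j\langle\psi_j,v\rangle^2$. Quality $\gamma$ thus implies $(1/\gamma)$-localization, and Theorem 2 answers Question 1.

**Corollary 1.** *Let $\psi_1,\ldots,\psi_N$ be orthonormal and $\tau\ge\sigma_{k+1}$. Suppose that some eigenvalues $\lambda_j\ge0$, which may depend on $A$, give a covariance of quality $\gamma$ on $\mathcal V_\tau$. Without being told these eigenvalues, Algorithm 1 with $s=1/\gamma$ achieves error $(1+2\varepsilon)\tau$, with failure probability at most $\eta$, using*
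$$O\left(\frac1{\sqrt\varepsilon}\left(k\log\frac{2k}{\gamma\varepsilon\eta}+\log\log N\right)\right)$$
*products.*

The first term is the cost of Theorem 1 when the eigenvalues are known. The second cannot be removed, by Theorem 3.

In comparison, the Rissanen sequence has quality $j^{-1-o(1)}$ on $\psi_j$, so Theorem 1 needs order $\log N$ products to cover all $j\le N$. No fixed kernel does better. To state this, call an algorithm a *span method* if it starts from $\mathcal S_0=\operatorname{range}(\Omega)$, forms $\mathcal S_{r+1}=\mathcal S_r+\operatorname{span}(Ax)$ for adaptively chosen $x\in\mathcal S_r$, and returns a matrix whose row space lies in the final space. For symmetric $A$, this includes the generalized randomized SVD, subspace iteration, and restarted block Lanczos.

**Proposition 5.** *Fix $0<\delta\le1/10$. Consider a span method in which $\Omega$ has at most $N^{1/4}$ columns and any distribution that does not depend on $A$. If it makes at most $\log N/(8\log(27/\delta))$ products, then for some $A\in\mathcal C_\delta(\mathcal E_N)$ its error exceeds $1/2$ with probability $1-o(1)$ as $N\to\infty$.*

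### 5.2 Arbitrary prior knowledge

Theorem 3 and Proposition 5 separate fixed and learned covariances by an exponential. The next result shows that no prior on the leading eigenvector produces a larger separation, which completes the answer to Question 2 for $k=1$.

**Corollary 2.** *Let $\mathcal U$ be any set of unit vectors in a Hilbert space, and suppose that $t=t_\delta(\mathcal U)<\infty$. Then there is an orthogonal projector $K$ such that*
$$\operatorname{Tr}(K)\le\exp\big(e^{C_\delta'(t+1)}\big),\qquad\langle u,Ku\rangle\ge\delta^2/4\quad\text{for all }u\in\mathcal U,$$
*where $C'_\delta$ depends only on $\delta$.*

By Theorem 1, this single covariance handles every operator whose leading right singular vector lies in $\mathcal U$, using $e^{O_\delta(t+1)}$ products at fixed accuracy.

Corollary 2 also shows that Theorem 3 is not special to coordinate vectors. Let $\mathcal U$ consist of the signed permutations of any unit vector in $\mathbb R^N$. The average of $\langle u,Ku\rangle$ over $\mathcal U$ is $\operatorname{Tr}(K)/N$, so $t_\delta(\mathcal U)=\Omega_\delta(\log\log N)$.

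## 6 Conclusions

We have shown that the covariance in the randomized SVD can be learned from a doubly logarithmic number of products, and that no algorithm needs asymptotically fewer. The bounds count products in exact arithmetic. The other work is at least linear in the size of the dictionary, the constants are not optimized, and we have not studied numerical stability or run experiments. Our lower bounds concern fixed accuracy, so we do not know whether the factor $\varepsilon^{-1/2}$ in front of $\log\log N$ is optimal. It also remains open to determine $t_\delta(\mathcal U)$ for every individual set $\mathcal U$.

## A Analysis of the algorithms

We scale $A$ so that $\tau=1$ and write $x_i=\sigma_i^2$. At most $k$ of the $x_i$ exceed one. Let $V$ have the corresponding vectors $v_i$ as its columns. If there are none, then $\|A\|\le1$ and the error bounds are trivial.

For $q\ge1$, the Chebyshev polynomial $T_q$ is bounded by one in absolute value on $[0,1]$. On $[1,\infty)$, it is increasing and satisfies
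$$T_q(x)\ge x,\qquad T_q(1+\varepsilon/2)\ge\tfrac12(1+\sqrt\varepsilon)^q\ge2^{q\sqrt\varepsilon-1}.\tag{1}$$
We also use the inverse Wishart formula: an $r\times(k+2)$ standard Gaussian matrix $\Gamma$ with $r\le k$ satisfies
$$\mathbb E\|\Gamma^\dagger\|_{\mathrm F}^2=r/(k+1-r)\le k.\tag{2}$$

**Proof of Theorem 1.** Normalize $\operatorname{Tr}(K)=1$. We can write $V^*\Omega=(V^*KV)^{1/2}\Gamma$, and $\mathbb E\|\Omega\|_{\mathrm F}^2=k+2$. By (2) and Markov's inequality, with probability at least $1-\eta$,
$$\Lambda^2:=\|\Omega\|_{\mathrm F}^2\,\|(V^*\Omega)^\dagger\|^2\le4k(k+2)/(\gamma\eta^2).$$

Let $x_i>1+\varepsilon$. The vector $\Omega(V^*\Omega)^\dagger V^*v_i$ equals $v_i$ plus a vector orthogonal to $V$ of norm at most $\Lambda$. Applying $T_q(M)/T_q(x_i)$ gives
$$w_i=v_i+f_i\in\mathcal K,\qquad V^*f_i=0,\qquad\|f_i\|\le\Lambda/T_q(x_i).$$
In particular, $\|(M-x_i)w_i\|\le x_i\|f_i\|$.

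All Ritz values after the $k$th are at most one. The component of $w_i$ orthogonal to $Z$ therefore has norm at most $x_i\|f_i\|/(x_i-1)\le2\|f_i\|/\varepsilon$. Hence $\|(I-ZZ^*)v_i\|\le3\|f_i\|/\varepsilon$. For a unit vector $z$ orthogonal to $Z$, we obtain from (1) that
$$\langle z,Mz\rangle\le1+\varepsilon+\sum_{x_i>1+\varepsilon}x_i\langle z,v_i\rangle^2\le1+\varepsilon+\frac{9k\Lambda^2}{\varepsilon^2T_q(1+\varepsilon)}\le(1+\varepsilon)^2.\qquad\blacksquare$$

The next lemma provides the filter for orthonormal dictionaries.

**Lemma 6.** *Let $z_1,\ldots,z_r>1+\varepsilon$ be distinct, with $1\le r\le k$, and let $d>k$. There is a polynomial $p$ of degree at most $d$ such that $p(z_i)=1$ for all $i$, $0\le p\le1$ on $[1,1+\varepsilon]$, and*
$$|p|\le\beta:=(4/\varepsilon)^k\,2^{1-(d-k)\sqrt\varepsilon}\quad\text{on }[0,1].$$

**Proof.** Let $R$ be the polynomial of degree less than $r$ that interpolates $f=1/T_{d-k}$ at the $z_i$, and set $p=T_{d-k}R$. The function $f$ is a positive multiple of a product of terms $(x-\zeta)^{-1}$ with $\zeta<1$. Its divided differences of order $m$ on $[1,\infty)$ therefore have sign $(-1)^m$. Newton's formula gives
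$$R(x)=\sum_{m=1}^rc_m\prod_{i<m}(z_i-x),\qquad c_m>0.$$

For $x\in[1,1+\varepsilon]$, we have $R(x)\ge0$ and $f(x)-R(x)=f[z_1,\ldots,z_r,x]\prod_i(x-z_i)\ge0$. Thus $0\le p(x)\le1$.

For $x\in[0,1]$ and $x_0=1+\varepsilon/2$, we have $0<z_i-x\le(4/\varepsilon)(z_i-x_0)$. Hence $0\le R(x)\le(4/\varepsilon)^kR(x_0)\le(4/\varepsilon)^kf(x_0)$, and (1) concludes the proof. $\blacksquare$

**Proof of Theorem 2.** The case $\tau=0$ follows by letting $\tau\downarrow0$, since the algorithm does not depend on $\tau$. We may thus keep the scaling $\tau=1$.

Let $\mathcal V'=\operatorname{span}\{v_i:x_i>1+\varepsilon\}$. It suffices to show that $K$ has quality $1/(16sh\ell^3)$ on $\mathcal V'$ with probability at least $1-\eta/2$. Indeed, Theorem 1 then bounds the error by $(1+\varepsilon)^{3/2}\le1+2\varepsilon$. We may assume that $\mathcal V'\ne\{0\}$, and we note that $\operatorname{Tr}(K)=|S|\le h\ell$.

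*A property of step 3.* Suppose that $y+f$ lies in the range of $[G,\ldots,M^dG]$ and that $\|\Psi^*f\|_\infty\le\theta/(8\ell)$. Suppose also that an index $j$ with $|\langle\psi_j,y\rangle|\ge\theta$ is still available at the start of a pass. Row $j$ of $F$ is a combination of at most $\ell$ rows selected in this pass, with coefficients in $[-2,2]$. The pass therefore selects an index $i$ with
$$|\langle\psi_i,y\rangle|\ge\frac{7\theta/8}{2\ell}-\frac\theta{8\ell}\ge\frac\theta{4\ell}.\tag{3}$$

*Orthonormal dictionaries.* Here $G$ is a single vector $g$. Apply Lemma 6 to the distinct eigenvalues of $M$ above $1+\varepsilon$. Then
$$p(M)=H+B,\qquad H=\sum_{x_i>1}p(x_i)v_iv_i^*,\qquad\|B\|\le\beta.$$
The operator $H$ has rank at most $k$ and satisfies $P'\preceq H\preceq I$, where $P'$ projects onto $\mathcal V'$.

Let $J=\{j:\|P'\psi_j\|^2\ge1/s\}$, so that $|J|\le ks$. For $j\in J$, the Gaussian variable $\langle\psi_j,Hg\rangle$ has standard deviation at least $\langle\psi_j,H\psi_j\rangle\ge1/s$. Set $\theta=\eta/(6ks^2)$. Each of the following bounds fails with probability at most $\eta/6$:
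$$\min_{j\in J}|\langle\psi_j,Hg\rangle|\ge\theta,\qquad\|Hg\|^2\le\frac{6k}\eta,\qquad\|\Psi^*Bg\|_\infty\le\beta\sqrt{2\log(12N/\eta)}.$$
Since $(d+1)2^{-d\sqrt\varepsilon/2}=O(\varepsilon^{-1/2})$, our choice of $d$ makes the last bound at most $\theta/(8\ell)$.

Suppose that the three bounds hold and that some $j\in J$ is never selected. By (3), there are $h$ distinct indices $i$ with $|\langle\psi_i,Hg\rangle|\ge\theta/(4\ell)$. Bessel's inequality gives
$$h\le96k\ell^2/(\eta\theta^2)=3456\,k^3s^4\ell^2/\eta^3,$$
which contradicts the choice of $h$. Hence $J\subset S$. Every unit vector $v\in\mathcal V'$ has $\langle\psi_j,v\rangle^2\ge1/s$ for some $j$, and this $j$ belongs to $J$. Therefore $\langle v,Kv\rangle\ge1/s$.

*General dictionaries.* By localization, the columns of $V^*G$ have covariance at least $I/s$. Let $B=T_d(M)(I-VV^*)$, so that $\|B\|\le1$. By (2) and a union bound, with probability at least $1-\eta/2$,
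$$\|(V^*G)^\dagger\|^2\le4ks/\eta,\qquad\max_j\|G^*B\psi_j\|^2\le2b\log(8bN/\eta).$$

Given a unit vector $v\in\mathcal V'$, let $w\in\mathcal V'$ solve $T_d(M)w=v$, and set $z=(V^*G)^\dagger V^*w$. Then $T_d(M)Gz=v+BGz$ and $\|z\|\le\sqrt{4ks/\eta}\;2^{1-d\sqrt\varepsilon}$. Our choice of $d$ ensures that $\|\Psi^*BGz\|_\infty\le s^{-1/2}/(8\ell)$. Applying (3) with $\theta=s^{-1/2}$ gives $\langle v,Kv\rangle\ge1/(16s\ell^2)$.

*Number of products.* Let $X=\log\log N$. Step 2 uses $2bd$ products. Since $\log(1/\gamma)=O(L+\log(1+X))$, step 5 uses $O(\varepsilon^{-1/2}k(L+\log(1+X)))$ products. Both claims follow from $k\log(1+X)\le k\log k+X$. $\blacksquare$

## B Proofs of the lower bounds

### B.1 From exact products to discrete messages

Let $W=(\Gamma+\Gamma^*)/\sqrt2$, where $\Gamma$ is an $N\times N$ standard Gaussian matrix. Then $\|W\|\le3\sqrt N$ with probability at least $1-2e^{-N/4}$ (Davidson & Szarek, 2001). The following conditioning argument is standard (see Simchowitz et al., 2018).

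**Lemma 7.** *Let $S$ be a symmetric matrix determined by hidden variables that are independent of $W$, and let $\nu>0$. An algorithm making $t\le N$ products with $A=S+\nu W$ can be simulated by $t$ adaptive orthonormal queries $x_r$ to the oracle*
$$y_r=Sx_r+\nu\xi_r,$$
*where the $\xi_r$ are independent standard Gaussian vectors. The simulation preserves the joint law of the output and the hidden variables.*

**Proof.** By linearity, we may assume that the queries are orthonormal. Let $P$ project onto the orthogonal complement of $x_1,\ldots,x_{r-1}$. Since $A$ is symmetric, the earlier answers determine $(I-P)Ax_r$.

Condition on the hidden variables, the algorithm's randomness, and the earlier answers. By rotation invariance and induction, $PWP$ is a Gaussian matrix of the same type as $W$ on $\operatorname{range}(P)$. Thus $PWx_r\sim\mathcal N(0,P+x_rx_r^*)$. It follows that $PAx_r$ has the same conditional law as $Py_r+\nu\zeta x_r$, where $\zeta\sim\mathcal N(0,1)$ is drawn by the simulator. $\blacksquare$

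Rounding a noisy real number would introduce an error in each of the $N$ coordinates. We use instead an exact dyadic decomposition, in the spirit of Li & El Gamal (2017).

**Lemma 8.** *There are probability distributions $w_x$, $x\in\mathbb R$, on the dyadic intervals with the following properties.*

1. *A uniform point in an interval drawn from $w_x$ has law $\mathcal N(x,1)$.*
2. *For each $Q\ge17$, there is a set $\Sigma_Q$ of at most $Q^3$ intervals such that $w_x(\Sigma_Q)\ge1-2/Q$ whenever $|x|\le Q$.*

**Proof.** Let $\phi$ be the density of $\mathcal N(x,1)$. For $m\ge0$, let $\phi_m$ equal $\inf_I\phi$ on each dyadic interval $I$ of length $2^{-m}$, and set $\phi_{-1}=0$. For such an interval, define $w_x(I)=\int_I(\phi_m-\phi_{m-1})$. The first property holds because $\phi_m\uparrow\phi$ and $\phi_m-\phi_{m-1}$ is constant on $I$.

Choose $m$ with $Q\le2^m<2Q$. Let $\Sigma_Q$ consist of the dyadic intervals with length in $[2^{-m},1]$ that meet $[-2Q,2Q]$. There are at most $(4Q+2)2^{m+1}\le Q^3$ of them. The shorter intervals have total mass $\int(\phi-\phi_m)\le2^{-m}$, as the total variation of $\phi$ is less than one. The intervals that miss $[-2Q,2Q]$ have total mass at most $Q^{-2}$, by the first property and Chebyshev's inequality. $\blacksquare$

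We will repeatedly use the following observation. Suppose that $\|A-e_je_j^*\|\le1/10$ and $\|A-B\|\le1/2$, and let $\Pi$ project onto the row space of $B$. Then $\|e_je_j^*(I-\Pi)\|\le3/5$, so
$$\|\Pi e_j\|^2\ge1/2.\tag{4}$$

### B.2 Proof of Theorem 3

**Upper bound.** Let $A=e_je_j^*+E$. Its leading eigenvalue $\mu$ is at least $1-\delta$, and the others lie in $[-\delta,\delta]$. The leading unit eigenvector $v$ satisfies $\|v-v(j)e_j\|\le\delta/(1-\delta)\le1/9$. Hence $|v(j)|>|v(i)|+0.8$ for all $i\ne j$.

For a standard Gaussian vector $g$, with probability at least $0.8$ we have $|\langle v,g\rangle|\ge0.1$ and
$$\|\mu^{-t}A^tg-\langle v,g\rangle v\|_\infty\le(1/\delta-1)^{-t}\sqrt{2\log(20N)}.$$
Once the right-hand side is at most $0.04$, the entry of $A^tg$ with the largest modulus is the $j$th. We then return $e_je_j^*$.

**Lower bound.** We proceed in five steps.

*Step 1: The hard distribution.* Set $D=\lceil9/\delta^2\rceil$ and $\nu=\delta/(12\sqrt N)$. Under the reference law $\mathbb P_0$, an index $j$ and permutations $\pi_1,\ldots,\pi_D$ of $\{1,\ldots,N\}$ are independent and uniform. Let $\mathbb P$ be this law conditioned on $\pi_a(j)=j$ for all $a$. Define
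$$(S_0x)(i)=\frac1{2D}\sum_{a=1}^D\big(x(\pi_a(i))+x(\pi_a^{-1}(i))\big),\qquad A=S_0-\frac{\mathbf 1\mathbf 1^*}N+\nu W.$$

We use the theorem of Friedman (2008): for fixed $D\ge2$ and $\epsilon>0$, and independent uniform $n\times n$ permutation matrices $P_a$, the norm of $\sum_a(P_a+P_a^*)$ on $\mathbf 1^\perp$ is at most $2\sqrt{2D-1}+\epsilon$ with probability tending to one as $n\to\infty$.

Under $\mathbb P$, we apply this theorem to the $N-1$ indices other than $j$. Let $u$ be their normalized indicator vector. With probability $1-o(1)$,
$$\|S_0-e_je_j^*-uu^*\|\le\frac3{2\sqrt D}\le\frac\delta2,\qquad\|\nu W\|\le\frac\delta4.$$
Moreover, $\|uu^*-\mathbf 1\mathbf 1^*/N\|=N^{-1/2}$. Hence $\|A-e_je_j^*\|\le\delta$ with probability $1-o(1)$, and a correct algorithm achieves (4) with $\mathbb P$-probability at least $2/3-o(1)$. By Lemma 7, we may assume that it makes unit queries to the oracle $S_0x+\nu\xi$.

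*Step 2: A stronger oracle.* Let $\nu'=\nu\sqrt{2D}$, and note that $N\nu'^2\ge1/8$. After the $r$th query $x_r$, draw independent labels
$$\alpha_{r,a}(i),\ \beta_{r,a}(i)\sim w_{x_r(i)/\nu'},\qquad1\le a\le D,\quad1\le i\le N.$$
The new oracle shows all these labels. For every $a$ and $i$, it also reveals
$$\alpha_{r,a}(\pi_a^{-1}(i))\quad\text{and}\quad\beta_{r,a}(\pi_a(i)).\tag{5}$$

To simulate the old oracle at coordinate $i$, draw a uniform point from each of the $2D$ intervals in (5), average these points, and multiply by $\nu'$. Every label is used exactly once. By Lemma 8, the resulting coordinates are conditionally independent with laws $\mathcal N((S_0x_r)(i),\nu^2)$. It is therefore enough to prove the bound for the new oracle.

*Step 3: The likelihood ratio.* We generate all the auxiliary randomness in advance, independently of $j$ and the permutations. This includes the algorithm's coins and the uniform variables used to draw the labels and points. Let $\mathcal F_t$ be generated by this randomness, the index $j$, and the answers (5) for $r\le t$. The query and the labels of round $t+1$ are then $\mathcal F_t$-measurable.

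For each $a$, define the *out-type* and the *in-type* of an index $i$ by
$$o_{t,a}(i)=\big(\alpha_{r,a}(i),\,\beta_{r,a}(\pi_a(i))\big)_{r\le t},\qquad\iota_{t,a}(i)=\big(\alpha_{r,a}(\pi_a^{-1}(i)),\,\beta_{r,a}(i)\big)_{r\le t}.$$
Both are known after $t$ rounds. By induction on the rounds, permutations $\pi_1',\ldots,\pi_D'$ produce the same answers if and only if
$$\iota_{t,a}(\pi_a'(i))=o_{t,a}(i)\quad\text{for all }a\text{ and }i.$$
Under $\mathbb P_0$ and given $\mathcal F_t$, the permutations are therefore independent. Each is a uniform bijection from the indices of each out-type to the indices having the same in-type.

Let $n_{t,a}$ be the number of indices with the same out-type as $j$. Since $d\mathbb P/d\mathbb P_0=N^D\mathbf 1\{\pi_a(j)=j\text{ for all }a\}$, the likelihood ratio on $\mathcal F_t$ is
$$R_t=\prod_{a=1}^D\frac N{n_{t,a}}\,\mathbf 1\{o_{t,a}(j)=\iota_{t,a}(j)\}.\tag{6}$$
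Under $\mathbb P$, all the indicators equal one. For every event $\mathcal G\in\mathcal F_t$ and every $Q>0$,
$$\mathbb P(\mathcal G,\ R_t\le Q)\le Q\,\mathbb P_0(\mathcal G).\tag{7}$$
Under $\mathbb P_0$, the index $j$ is uniform and independent of all the queries, labels, and answers.

*Step 4: Growth of the likelihood ratio.* We claim that, for $Q\ge17$,
$$\mathbb P\big(R_t\le Q,\ R_{t+1}>Q^{10D+2}\big)\le(6D+9)/Q.\tag{8}$$
We work on $\{R_t\le Q\}$ and discard four events.

(a) Since $x_{t+1}$ is a unit vector,
$$\mathbb P_0(|x_{t+1}(j)|>Q\nu')\le1/(NQ^2\nu'^2)\le8/Q^2.$$
By (7), discarding this event costs at most $8/Q$.

(b) Suppose that $|x_{t+1}(j)|\le Q\nu'$. The new labels are drawn with randomness independent of $j$ and $x_{t+1}$. By Lemma 8, discarding the event that one of the $2D$ new labels of $j$ lies outside $\Sigma_Q$ costs at most $4D/Q$.

(c) Let $m_a$ count the indices that share both $o_{t,a}$ and $\alpha_{t+1,a}$ with $j$. Let $m_a'$ count those that share both $\iota_{t,a}$ and $\beta_{t+1,a}$ with $j$.

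Within one out-type, consider the labels in $\Sigma_Q$ that are carried by less than a fraction $Q^{-5}$ of the indices. Together they are carried by at most a fraction $Q^3Q^{-5}$. Thus
$$\mathbb P_0\big(\alpha_{t+1,a}(j)\in\Sigma_Q,\ m_a<Q^{-5}n_{t,a}\big)\le Q^{-2}.$$
The same argument applies to the in-type of $j$, which under $\mathbb P$ is also shared by $n_{t,a}$ indices. By (7), at a further cost of $2D/Q$ we may assume that $m_a,m_a'\ge Q^{-5}n_{t,a}$ for all $a$.

(d) Condition on $\mathcal F_t$ under $\mathbb P$, fix $a$, and abbreviate $n=n_{t,a}$, $m=m_a$, and $m'=m_a'$. The permutation $\pi_a$ fixes $j$ and matches the other $n-1$ indices of its out-type uniformly with the other $n-1$ indices of its in-type. Hence $n_{t+1,a}-1$ is hypergeometric, and Vandermonde's identity gives
$$\mathbb E\left[\frac1{n_{t+1,a}}\,\middle|\,\mathcal F_t\right]=\sum_{l\ge0}\frac1{l+1}\frac{\binom{m-1}l\binom{n-m}{m'-1-l}}{\binom{n-1}{m'-1}}=\sum_{l\ge0}\frac{\binom m{l+1}\binom{n-m}{m'-1-l}}{m\binom{n-1}{m'-1}}\le\frac{\binom n{m'}}{m\binom{n-1}{m'-1}}=\frac n{mm'}.$$
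The events discarded in (a)–(c) belong to $\mathcal F_t$, and the permutations are conditionally independent. Outside these events, (6) therefore yields $\mathbb E[R_{t+1}/R_t\mid\mathcal F_t]\le Q^{10D}$. By Markov's inequality, discarding the event $R_{t+1}/R_t>Q^{10D+1}$ costs at most $1/Q$.

Adding the four costs proves (8).

*Step 5: Conclusion.* Set $Q_0=8(6D+9)$ and $Q_{t+1}=Q_t^{10D+2}$. Since $R_0=1$, summing (8) gives $\mathbb P(R_t>Q_t)\le1/4$ for every $t$.

If the output has rank at most $\sqrt N$, then at most $2\sqrt N$ indices satisfy (4). By (7), an algorithm making $t$ products achieves (4) with $\mathbb P$-probability at most $1/4+2Q_t/\sqrt N$. For large $N$, Step 1 forces $Q_t>N^{1/4}$, that is,
$$(10D+2)^t\log Q_0>\tfrac14\log N.$$
The lower bound follows because $10D+2\le100/\delta^2$. The remaining values of $N$ are covered by increasing $C_\delta$. $\blacksquare$

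### B.3 Proof of Theorem 4

We need a lower bound for unstructured matrices. It is a fixed-accuracy version of the result of Simchowitz et al. (2018), and the proof follows their idea of tracking a determinant.

**Lemma 9.** *Let $m\ge Ck$. Suppose that, for every symmetric $m\times m$ matrix $A$, an algorithm returns with probability at least $2/3$ a matrix $B$ of rank at most $k$ such that $\|A-B\|\le2\sigma_{k+1}$. Then it makes $t\ge ck\log(m/k)$ products.*

**Proof.** We may assume that $t+k\le m$. Let $U\in\mathbb R^{m\times k}$ have independent $\mathcal N(0,1/m)$ entries, and set $A=UU^*+\nu W$ with $\nu=1/(100\sqrt m)$. For large $C$, with probability at least $0.9$ we have $\sigma_k(U)\ge0.9$ and $\sigma_{k+1}(A)\le\|\nu W\|\le0.03$. If the algorithm also succeeds, then the projector $\Pi$ onto the row space of $B$ satisfies $\|UU^*(I-\Pi)\|\le0.09$. Hence $U^*\Pi U\succeq I/2$ with probability at least $1/2$.

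Pass to the oracle of Lemma 7, and append $k$ orthonormal queries so that the span of all the queries contains $\operatorname{range}(\Pi)$. Define
$$a_r=U^*x_r,\qquad X_r=[a_1\cdots a_r],\qquad Y_r=[y_1\cdots y_r],\qquad\Phi_r=\frac kmI+X_rX_r^*.$$
The ratio $\det\Phi_{t+k}/\det\Phi_0$ is always at least one. With probability at least $1/2$, it is at least $(m/(2k))^k$.

Now reveal $a_r$ and then $y_r=Ua_r+\nu\xi_r$ in each round. These are adaptively chosen linear observations of a Gaussian matrix, so the usual formula for the posterior applies. Since $x_{r+1}$ is orthogonal to the earlier queries, $a_{r+1}$ is conditionally Gaussian with covariance at most $I/m$ and mean $X_rz$, where
$$z=(m\nu^2I+X_r^*X_r)^{-1}Y_r^*x_{r+1}.$$
Using $X_r^*\Phi_r^{-1}X_r\preceq I$ and $\operatorname{Tr}(\Phi_r^{-1})\le m$, we find that
$$\mathbb E\big[a_{r+1}^*\Phi_r^{-1}a_{r+1}\big]\le10^8\,\mathbb E\|Y_r\|^2+1=O(1),$$
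because $\|Y_r\|\le\|U\|^2+\nu\|[\xi_1\cdots\xi_r]\|$.

Finally, $\det\Phi_{r+1}=(1+a_{r+1}^*\Phi_r^{-1}a_{r+1})\det\Phi_r$. Taking expected logarithms gives $\frac k2\log(m/(2k))=O(t+k)$, which proves the lemma for large $C$. $\blacksquare$

**Proof of Theorem 4.** The upper bounds follow from Theorem 2 with $\varepsilon=1/2$ and $\eta=1/3$. For the lower bounds, we extend matrices by zero and compress the outputs, which increases neither the rank nor the error.

Identify an orthonormal dictionary with $\mathcal E_N$. Every matrix supported on the first $\lfloor s\rfloor$ coordinates is admissible. Since $s\ge Ck^2$, Lemma 9 gives a lower bound of $\Omega(k\log s)$.

Next, take $A=A'\oplus I_{k-1}$ with $A'\in\mathcal C_{1/10}(\mathcal E_{N-k+1})$. Then $\sigma_{k+1}(A)\le1/10$. The dominant subspace is spanned by $k-1$ coordinate vectors and the leading eigenvector of $A'$, which has an entry of modulus at least $0.9$. This subspace is therefore $2k$-localized. A successful output compresses to an approximation of $A'$ with error at most $1/5$ and rank at most $k\le\sqrt{N-k+1}$. Theorem 3 gives a lower bound of $c\log\log N-C$. Together, the two bounds prove the first claim.

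For the second claim, let $m=\lfloor\log N/\log5\rfloor$. The unit sphere of $\mathbb R^m$ has a $1/2$-net with at most $5^m\le N$ points, and every subspace of $\mathbb R^m$ is $2$-localized in this net. If $m\ge Ck^2$, then Lemma 9 gives $\Omega(k\log\log N)$. Otherwise $\log\log N=O(\log s)$, and the orthonormal bound suffices. $\blacksquare$

## C Proofs for fixed covariance kernels

**Proof of Proposition 5.** Let $\kappa=\delta/3$ and $A=e_je_j^*+\kappa W/\sqrt N$, with $j$ uniform. Then $A\in\mathcal C_\delta(\mathcal E_N)$ with probability $1-o(1)$. Let $P_r$ project onto $\mathcal S_r$, and set $\rho_r=\|P_re_j\|$. Since $\mathbb E\rho_0^2\le N^{-3/4}$, we have $\rho_0\le N^{-1/4}$ with probability $1-o(1)$.

We may take each query $x\in\mathcal S_r$ to be a unit vector orthogonal to the earlier queries. As in Lemma 7, the new direction is
$$w=(I-P_r)Ax=x(j)(I-P_r)e_j+\kappa N^{-1/2}(I-P_r)\xi,$$
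where $\xi$ is conditionally standard Gaussian. With probability $1-O(N^{-1/2})$, the last term has norm at least $\kappa/2$, and its $j$th entry has modulus at most $N^{-1/4}$. Moreover, $|x(j)|\le\rho_r$. As long as $\rho_r\le\kappa/4$, it follows that
$$\rho_{r+1}\le\rho_r+\frac{|w(j)|}{\|w\|}\le\rho_r+\frac4\kappa\big(\rho_r+N^{-1/4}\big).$$
By induction, with probability $1-o(1)$ we have $\rho_r\le(27/\delta)^rN^{-1/4}\le N^{-1/8}$ for all the allowed steps. Thus (4) fails, and averaging over $A$ proves the claim. $\blacksquare$

**Proof of Corollary 2.** Choose $u_1,u_2,\ldots\in\mathcal U$ successively so that $\|P_{i-1}u_i\|<\delta/2$, where $P_{i-1}$ projects onto the span of the earlier choices. Let $f_1,f_2,\ldots$ be their Gram–Schmidt orthonormalization. Then
$$\|u_iu_i^*-f_if_i^*\|=\|P_{i-1}u_i\|<\delta/2.$$
If $N\ge3$ choices are possible, then $\mathcal C_\delta(\mathcal U)$ contains a copy of $\mathcal C_{\delta/2}(\mathcal E_N)$, extended by zero. Hence $t_{\delta/2}(\mathcal E_N)\le t$, and Theorem 3 gives $\log\log N\le C_\delta'(t+1)$. The process therefore stops, and its final projector is the required $K$. $\blacksquare$
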